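# The Probability of a Unique Equilibrium in the Discrete Power Control Game of Large Wireless Data Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quantizing the transmit power can destroy the uniqueness of the Nash equilibrium in energy-efficient power control. We ask how often this happens. The network has a fixed number of cells and a fixed, arbitrarily spaced set of power levels. Users are drawn independently from finitely many classes, with path gains of bounded density and finite variance. Their number grows in proportion to the processing gain. Suppose that the mean interference map has a single fixed point, satisfying a regularity condition, and let $R$ be its Jacobian there. We prove that the probability of a unique equilibrium tends to $\det(I-R)e^{\operatorname{tr}R}$. The number of pure equilibria has a limit law whose mean is the reciprocal of this probability. We also find the limit law of the number of users on whom the equilibria disagree. For smooth positive gain densities, refining the levels does not drive the limiting probability of uniqueness to one. In a single cell, the number of pure equilibria is asymptotically geometric and, with high probability, exceeds the number of mixed equilibria by exactly one.**

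***Index Terms*—Game theory, Poisson approximation, power control, quantization, stochastic learning.**

## I. INTRODUCTION

A distributed power control scheme is easiest to predict when it has one operating point. For continuous powers this is well understood. Yates [1] gave a general uniqueness argument, and the game in which each terminal maximizes its throughput per unit of energy has exactly one Nash equilibrium [2].

Real transmitters have finitely many levels, which calls for a separate analysis [3]. Xing and Chandramouli [4] formulated the discrete version of the game in [2] and proposed learning algorithms for it. They sort games with two users and two levels into three categories: one equilibrium, two pure equilibria with a mixed one, and a mixed equilibrium only. They give examples of the first two. For a closely related game, Bacci *et al.* [5] prove that pure equilibria exist under a load condition and need not be unique. In their simulations the average number of equilibria rises from 1.0 to 20.9 as the cell fills.

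These works do not determine how likely each category is when the users are placed at random. We answer this for large networks, under the assumptions of Section III.

- If the mean interference map has a single, regular fixed point with Jacobian $R$, the equilibrium is unique with limiting probability $\det(I-R)e^{\operatorname{tr}R}$. If its extreme fixed points are regular and distinct, the limit is zero.
- The same limits hold for the probability that the differential equation of the algorithm DSLPC-I of [4] reaches one outcome from every completely mixed initialization.
- In one cell with a single regular fixed point, the limit law of the number of pure equilibria depends only on the scalar $R$. For a given $R$, equal spacing in decibels minimizes the mean of the limiting number of users on whom the equilibria disagree.
- In one cell, with high probability, the mixed equilibria are all unstable and number one fewer than the pure ones.

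The closest mathematical work that we know is by Rosinberg, Tarjus, and Pérez-Reche [6]. They obtained, from its moments, the limit law of the number of metastable states in the mean-field random-field Ising model. That model has one aggregate, two states per site, and equal weights. The equal-jump case of our single-cell geometric law is the counterpart of their result, and we do not claim it as new. Our main theorem allows several interacting aggregates and unequal jumps. The equilibria then need not be totally ordered, and their number need not be geometric.

Two other ideas have precedents. Poisson limits for cascades of discrete adjustments appear in economics [7]. Our volume computation is in the spirit of the determinant count of extremal sandpile configurations, due to Dhar and Gabrielov (see [8]).

Section II collects the tools and Section III sets up the game. Section IV proves the main theorem, and Section V treats one cell. Section VI evaluates the formulas, and Section VII concludes.

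## II. MATHEMATICAL PRELIMINARIES

Let $\sigma_{ik}$ be the probability with which player $i$ of a finite game uses action $k$. For small step sizes, reward-inaction learning, and hence DSLPC-I, is approximated by the ordinary differential equation (ODE) [4], [9]

$$\dot\sigma_{ik}=\sigma_{ik}\,[u_i(k,\sigma_{-i})-u_i(\sigma)].\tag{1}$$

We use three facts about it.

- **F1** [9]: Strict Nash equilibria are asymptotically stable.
- **F2** [10, Ch. 5]: From a completely mixed start, the probability of each action removed by iterated strict dominance tends to zero.
- **F3** [11]: If the Jacobian $J$ of (1) on the product of simplices is nonsingular at every Nash equilibrium, then the equilibria are finite in number and their indices $\operatorname{sgn}\det(-J)$ sum to one.

Vectors are ordered by components. By Tarski's theorem, a nondecreasing map of a box into itself has a least and a greatest fixed point.

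If a matrix $R\ge0$ has spectral radius $r(R)<1$, then $v=(I-R)^{-1}\mathbf 1>0$ satisfies $Rv\le\theta v$ for some $\theta<1$. We then use the norm $\|t\|=\max_\ell|t_\ell|/v_\ell$, for which $\|Rt\|\le\theta\|t\|$, and we write

$$\pi(R)=\det(I-R)\,e^{\operatorname{tr}R}.\tag{2}$$

We also use Le Cam's inequality. If $n$ independent points each fall in a set with probability $p$, the points in that set are within total variation distance $np^2$ of a Poisson process with the same mean measure. The distance between two Poisson processes is at most the $L^1$ distance between their intensities.

"With high probability" (w.h.p.) means with probability tending to one as the number of users grows. A *mixed* equilibrium is one that is not pure.

## III. PROBLEM FORMULATION

### A. Utility Function and Discrete Power Control Game

There are $N$ users, $L$ base stations, and $m\ge2$ levels $0<P_1<\dots<P_m$. Put $\Delta_k=P_{k+1}-P_k$. User $i$ is served by station $c(i)$. Its path gain to station $\ell$ is $h_iz_{i\ell}$, where $h_i>0$, $z_i\ge0$, and $z_{i,c(i)}=1$.

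Let $G$ be the processing gain, and let $G\eta_\ell>0$ be the noise power at station $\ell$. The signal-to-interference ratio and, up to a constant factor, the utility are

$$\gamma_i=\frac{h_ip_i}{Y_i},\qquad Y_i=\eta_{c(i)}+\frac1G\sum_{j\ne i}h_jz_{j,c(i)}p_j,\qquad u_i=\frac{f(\gamma_i)}{p_i}.$$

For $L=1$ this is the game of [4].

We assume that $\varphi(x)=\ln f(e^x)-x$ is $C^2$, has $\varphi''<0$, and attains its maximum at some point $\ln\gamma^*$. This holds for the efficiency function $f(\gamma)=(1-e^{-\gamma/2})^M$ of [2], [4], with $M>1$, because

$$\varphi'(\ln\gamma)=\frac{M\gamma/2}{e^{\gamma/2}-1}-1.$$

Level $P_k$ earns $U_k(Y_i/h_i)$, where $U_k(y)=f(P_k/y)/P_k$. The next lemma is the usual argument for ordinal complementarities [12].

***Lemma 1:*** (a) There are thresholds $\tau_k\in(P_k/\gamma^*,P_{k+1}/\gamma^*)$ such that $U_{k+1}(y)-U_k(y)$ has the sign of $y-\tau_k$ and a positive derivative at $\tau_k$. Thus $P_k$ is a best response exactly when $\tau_{k-1}\le Y_i/h_i\le\tau_k$, where $\tau_0=-\infty$ and $\tau_m=\infty$.

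(b) A pure equilibrium exists. If there is only one, it alone survives iterated strict dominance, so there is no mixed equilibrium.

*Proof:* We have
$$\ln\frac{U_{k+1}(y)}{U_k(y)}=\varphi\Big(\ln\frac{P_{k+1}}y\Big)-\varphi\Big(\ln\frac{P_k}y\Big).$$
This has a positive derivative in $y$. It is negative at $P_k/\gamma^*$ and positive at $P_{k+1}/\gamma^*$, which proves (a).

By (a), the largest best response $b(p)$ is nondecreasing. Its iterates from the top profile decrease to a pure equilibrium $p^+$. If the opponents of $i$ use at most $p$, each level above $b_i(p)$ is strictly worse than $b_i(p)$. Iterated strict dominance therefore removes all levels above $p^+$. Symmetrically, it removes all levels below a pure equilibrium $p^-$. This proves (b). ∎

In particular, the third category of [4] is empty when the gains are fixed during play.

Following the backward-response method [13], we describe equilibria by the vector of total received powers
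$$T=\eta+\frac1G\sum_ih_ip_iz_i.$$
Put $s_{ik}=h_i(\tau_k+P_k/G)$ for $1\le k<m$. We call the open interval $(s_{ik},\,s_{ik}+h_i\Delta_k/G)$ a *gap* of station $c(i)$. A vector is *free* if, for every $\ell$, its $\ell$th coordinate lies in no gap of station $\ell$. Define

$$\Phi_N(T)=\eta+\frac1G\sum_ih_iz_i\Big[P_1+\sum_k\Delta_k1\{s_{ik}<T_{c(i)}\}\Big].\tag{3}$$

***Lemma 2:*** Pure equilibria correspond one-to-one to free fixed points of $\Phi_N$.

*Proof:* Since $Y_i=T_{c(i)}-h_ip_i/G$, a user at level $P_k$ is best-responding exactly when
$$h_i(\tau_{k-1}+P_k/G)\le T_{c(i)}\le h_i(\tau_k+P_k/G).$$
These intervals are disjoint, and their complement consists of the user's gaps. On the $k$th interval, the bracket in (3) equals $P_k$. ∎

### B. Large Random Network

We fix $L$, the levels, and $\eta$, and let $N\to\infty$ with $N/G=\beta$ fixed. Thus the bandwidth grows while the data rate and noise density stay constant.

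There are finitely many user classes. Class $a$ determines the station $c(a)$ and the vector $z_a$. Users are independent, and each has class $a$ and gain in $dh$ with probability $g_a(h)\,dh$. The functions $g_a$ are bounded, and $\mathsf Eh^2<\infty$. A single cell needs only one class.

Let $K_N$ be the number of pure equilibria. Let $D_N$ be the number of users whose level is not the same in all of them.

The *mean interference map* is
$$\Phi(T)=\eta+\beta\sum_az_a\Big[P_1\int_0^\infty hg_a(h)\,dh+\sum_k\Delta_k\int_0^{T_{c(a)}/\tau_k}hg_a(h)\,dh\Big].$$
It is continuous, bounded, and nondecreasing, so it has a least and a greatest fixed point. On bounded sets,

$$\sup_T\|\Phi_N(T)-\Phi(T)\|=O_P(N^{-1/2}).\tag{4}$$

To see this, apply Chebyshev's inequality to the $P_1$ term. For the other terms, integrate by parts and apply the Dvoretzky–Kiefer–Wolfowitz inequality. The shifts $P_k/G$ contribute $O(1/N)$.

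Let $T^*$ be a fixed point of $\Phi$. For each *type* $\alpha=(a,k)$, put $c(\alpha)=c(a)$ and
$$h_\alpha=T^*_{c(a)}/\tau_k,\qquad\lambda_\alpha=g_a(h_\alpha)/\tau_k,\qquad w_\alpha=\beta\Delta_kh_\alpha z_a,$$
$$R_{\ell j}=\sum_{\alpha:\,c(\alpha)=j}\lambda_\alpha w_{\alpha\ell}.\tag{5}$$

***Definition 1:*** The fixed point $T^*$ is *regular* if $r(R)\ne1$ and, for each type $\alpha=(a,k)$, the function $g_a$ is either positive and Lipschitz, or identically zero, near $h_\alpha$.

At a regular fixed point, $R=\Phi'(T^*)$.

## IV. PROBABILITY OF A UNIQUE EQUILIBRIUM

### A. Poisson Model

Assume $r(R)<1$. For each type $\alpha$, take an independent Poisson process of rate $\lambda_\alpha$ on $(0,\infty)$. A point $e$ has a position $s_e$, and it inherits a station $c(e)$ and a jump $w_e$ from its type. It creates the gap $(s_e,s_e+w_{e,c(e)})$ at its station.

For $t\in\mathbb R_+^L$, say that $e$ is *before* $t$ if $s_e<t_{c(e)}$. Let $n(t)$ be the number of points before $t$, and $\Psi(t)$ the sum of their jumps. Almost surely,

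$$\Psi(t)=Rt+o(\|t\|),\qquad n(t)=O(\|t\|)\qquad(\|t\|\to\infty).\tag{6}$$

For $x\ge0$, define the equilibrium set
$$\mathcal E_x=\{t\ge0:\ t\text{ is free and }t=x+\Psi(t)\}.$$

Identify $t\in\mathcal E_x$ with the set $A$ of points before it. Put $b_e(A)=x_{c(e)}+\sum_{e'\in A\setminus\{e\}}w_{e',c(e)}$. The equilibria are then exactly the finite sets $A$ satisfying

$$s_e\le b_e(A)\ \text{ for }e\in A,\qquad s_e\ge b_e(A)\ \text{ for }e\notin A.\tag{7}$$

***Lemma 3:*** Fix $x$. Almost surely, (7) has finitely many solutions, including a least one $A^-$ and a greatest one $A^+$. There is also a random $\delta>0$ such that the solutions do not change when $x$ and all the $w_e$ are replaced by nonnegative vectors within distance $\delta$ of them.

*Proof:* The numbers $b_e(A)$ lie in a fixed countable set, so almost surely no equality occurs in (7). The solutions are then the finite fixed points of the monotone map $B(A)=\{e:s_e<b_e(A)\}$.

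Suppose $A$ is finite and $A\subseteq B(A)$. Then $t=x+\sum_{e\in A}w_e$ satisfies $t\le x+\Psi(t)$, so
$$\|t\|\le\|x\|+\theta\|t\|+o(\|t\|).$$
Hence all such $A$ lie in one finite set. Their union is the greatest fixed point, and iteration from the empty set gives the least.

A perturbation adds $O(\delta)(1+n(t))$ to this inequality. By (6), for small $\delta$ the candidates remain in one finite set. Only finitely many inequalities in (7) are then at issue, and none is an equality. ∎

Put $K_x=|\mathcal E_x|$ and $D_x=|A^+\setminus A^-|$. Write $K,D$ for the case $x=0$.

***Lemma 4:*** The law of $(K_x,D_x)$ does not depend on $x$, and

$$\Pr(K=1)=\pi(R),\qquad\mathsf EK=1/\pi(R).\tag{8}$$

For $0<\zeta\le1$, let $\kappa\ge0$ be the unique solution of
$$\kappa_\ell=\sum_{\alpha:\,c(\alpha)=\ell}\lambda_\alpha(1-\zeta e^{-\kappa\cdot w_\alpha}),\qquad 1\le\ell\le L.\tag{9}$$
Let $R_\zeta$ be given by (5) with the rates $\zeta e^{-\kappa\cdot w_\alpha}\lambda_\alpha$. Then
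$$\mathsf E\zeta^D=\pi(R)/\pi(R_\zeta).\tag{10}$$

*Proof:* *1) Regeneration.* The elements of $\mathcal E_x$ lie in a fixed countable set, over which we may sum. For a fixed $t$, the set $\mathcal E_x\cap[0,t]$ is determined by the points before $t$. If $t\in\mathcal E_x$, no gap straddles $t$. The elements of $\mathcal E_x$ that are at least $t$ therefore form $t+\mathcal E_0'$, where $\mathcal E_0'$ is a copy of $\mathcal E_0$ independent of the points before $t$.

The event that $t$ is the least element depends only on the points before $t$. Summing over $t$ proves the first assertion.

*2) Uniqueness and the mean.* We always have $0\in\mathcal E_0$. An element $t$ is the greatest exactly when $\mathcal E_0'=\{0\}$. There is exactly one greatest element, so
$$1=\sum_t\Pr(t\in\mathcal E_0)\Pr(K=1)=\mathsf EK\cdot\Pr(K=1).$$
In particular, $\mathsf EK<\infty$.

*3) The mean.* The map $t\mapsto t-\Psi(t)$ is a translation on each of countably many boxes. With $Q=[1,2]^L$ and $H>0$, it follows that
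$$\int_{HQ}K_x\,dx=\operatorname{vol}\{t\ge0:\ t\text{ is free},\ t-\Psi(t)\in HQ\}.\tag{11}$$

Let $H\to\infty$. By (6), the sets $H^{-1}\{t\ge0:t-\Psi(t)\in HQ\}$ stay bounded. Their indicators converge almost everywhere to that of $(I-R)^{-1}Q$, which lies in the positive orthant and has volume $1/\det(I-R)$.

The free vectors form a product of $L$ subsets of the half-line. A location far from zero on axis $\ell$ is covered by a Poisson number of gaps with mean $R_{\ell\ell}$. Coverage has a finite range of dependence, so the $\ell$th factor almost surely has asymptotic density $e^{-R_{\ell\ell}}$.

Thus (11), divided by $H^L$, tends almost surely to $e^{-\operatorname{tr}R}/\det(I-R)$. These quotients are averages of variables with the integrable law of $K$, so they are uniformly integrable. Taking expectations gives $\mathsf EK=1/\pi(R)$, and Step 2 gives (8).

*4) The law of $D$.* The right side of (9) is a contraction of $\mathbb R_+^L$ in the norm $\sum_\ell v_\ell|\kappa_\ell|$, because its derivative lies between $0$ and $R^{\mathsf T}$. So $\kappa$ exists and is unique. By regeneration,
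$$\mathsf E\zeta^D=\pi(R)\sum_t\mathsf E\big[\zeta^{n(t)}1\{t\in\mathcal E_0\}\big].$$
On the points before $t$, the likelihood ratio of the new rates to the old ones is $\zeta^{n(t)}e^{\kappa\cdot(t-\Psi(t))}$. This equals $\zeta^{n(t)}$ when $t\in\mathcal E_0$. The sum is therefore the mean of $K$ under the new rates. Since $R_\zeta\le R$, (8) applies and gives $1/\pi(R_\zeta)$. ∎

### B. Theoretical Analysis of the Game

***Proposition 1:*** Let $T^*$ be a regular fixed point with $r(R)<1$. Consider the pure equilibria with $\|T-T^*\|\le N^{-1/3}$. Their number, and the number of users on whom they disagree, converge jointly in distribution to $(K,D)$.

*Proof:* See the Appendix. ∎

***Theorem 1:*** In the model of Section III, suppose the least and greatest fixed points of $\Phi$ are regular.

(a) If they coincide, then $r(R)<1$ and $(K_N,D_N)$ converges in distribution to the pair $(K,D)$ of Lemma 4. In particular,
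$$\Pr(\text{the game has exactly one Nash equilibrium})\longrightarrow\det(I-R)\,e^{\operatorname{tr}R}.$$

(b) If they differ, this probability tends to zero.

*Proof:* Let $T^*$ be the least fixed point, and suppose $r(R)>1$. Take a nonzero $u\ge0$ with $Ru=r(R)u$. For small $\delta>0$,
$$\Phi(T^*-\delta u)\le T^*-\delta u.$$
This follows from differentiability in the coordinates with $u_\ell>0$, and from monotonicity in the others. Tarski's theorem then gives a smaller fixed point, a contradiction. Hence $r(R)<1$. The greatest fixed point is handled in the same way with $T^*+\delta u$.

In case (b), Proposition 1 gives w.h.p. an equilibrium near each of the two fixed points.

In case (a), $\Phi_N$ is w.h.p. bounded by a constant, so all equilibria lie in a fixed compact box. On that box $\|T-\Phi(T)\|\ge C^{-1}\|T-T^*\|$ for some constant $C$, since $T^*$ is the only fixed point and $I-R$ is invertible. By (4), all equilibria are within $O_P(N^{-1/2})$ of $T^*$. Proposition 1 and Lemmas 1(b) and 4 finish the proof. ∎

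***Remark 1:*** We have $\ln\pi(R)=-\sum_{n\ge2}\operatorname{tr}(R^n)/n$. Increasing any entry of $R$ can therefore only lower the probability of uniqueness.

***Corollary 1:*** Under the assumptions of Theorem 1, the probability that (1) converges to the same point from all completely mixed initial conditions has the limits given there.

*Proof:* If $K_N=1$, Lemma 1(b) and F2 give this convergence. Ties $Y_i=\tau_kh_i$ at pure profiles have probability zero, so almost surely every pure equilibrium is strict. If $K_N\ge2$, F1 then gives two distinct attractors. ∎

We next refine the levels after taking the large-network limit.

***Corollary 2:*** Let every $g_a$ be positive and locally Lipschitz on $(0,\infty)$, and fix the extreme levels $P_{\min}<P_{\max}$. Then Theorem 1(a) applies whenever $\max_k\Delta_k$ is small enough. As $\max_k\Delta_k\to0$, we have $\pi(R)\to\pi(R^0)<1$, where
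$$R^0_{\ell j}=\beta\gamma^*\sum_{a:\,c(a)=j}z_{a\ell}\,q_a.$$
Here $q_a>0$ is the fraction of all users that have class $a$ and transmit strictly between $P_{\min}$ and $P_{\max}$ in the large continuous-power network.

*Proof:* The mean interference map for continuous powers is
$$\Phi^0(T)=\eta+\beta\sum_az_a\int\operatorname{median}(hP_{\min},\gamma^*T_{c(a)},hP_{\max})\,g_a(h)\,dh.$$
By Lemma 1(a), $\Phi\to\Phi^0$ uniformly. Since $\gamma^*\tau_k\in(P_k,P_{k+1})$, Riemann sums give
$$\sum_k\Delta_k\frac{y}{\tau_k^2}\,g_a\Big(\frac y{\tau_k}\Big)\longrightarrow\gamma^*\int_{\gamma^*y/P_{\max}}^{\gamma^*y/P_{\min}}g_a(h)\,dh.$$
Hence $\Phi'\to(\Phi^0)'$ uniformly on compact subsets of $(0,\infty)^L$.

Directly, $\Phi^0(T)-(\Phi^0)'(T)T\ge\eta$. So for fine levels $\Phi'(T)T<\Phi(T)$ on any prescribed compact subset. All fixed points lie in a compact subset that does not depend on the levels.

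Now argue as in [1]. If $T,T'$ are fixed points with $s=\max_\ell T'_\ell/T_\ell>1$, then $T'\le\Phi(sT)<s\Phi(T)=sT$, which is impossible. Thus the fixed point $T^*$ is unique, and $RT^*<T^*$ gives $r(R)<1$. The same holds for $\Phi^0$. It follows that $T^*$ tends to the fixed point of $\Phi^0$ and that $R\to R^0$. Since $R^0$ has a positive diagonal entry, Remark 1 gives $\pi(R^0)<1$. ∎

## V. EQUILIBRIA OF A SINGLE CELL

Now let $L=1$, index the types by $k$, and write $\rho=R=\sum_k\lambda_kw_k$. In the limit of Corollary 2, $\rho$ is the load $N\gamma^*/G$ multiplied by the fraction of users that are at neither power limit.

### A. Pure Equilibria

***Theorem 2:*** Suppose that $L=1$ and that $\Phi$ has a single fixed point, which is regular. With $\pi=(1-\rho)e^\rho$,
$$\Pr(K_N=n)\longrightarrow\pi(1-\pi)^{n-1},\qquad n\ge1.$$
The limit $D$ of $D_N$ satisfies $\mathsf ED\ge\rho^2/(1-\rho)^2$. Equality holds if the levels are equally spaced in decibels, and in that case
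$$\Pr(D=n)=(1-\rho)e^{-(n-1)\rho}\,\frac{((n-1)\rho)^n}{n!},\qquad n\ge0.$$

*Proof:* The set $\mathcal E_0$ is now totally ordered. Regeneration at its $n$th element gives $\Pr(K>n)=(1-\pi)\Pr(K\ge n)$, which is the geometric law.

Differentiating (9) at $\zeta=1$ gives $\kappa'=-\sum_k\lambda_k/(1-\rho)$. Differentiating (10) then gives
$$\mathsf ED=\frac\rho{1-\rho}\left[\rho+\frac{(\sum_k\lambda_k)(\sum_k\lambda_kw_k^2)}{1-\rho}\right].$$
By the Cauchy–Schwarz inequality, the product of the two sums is at least $\rho^2$. Equality holds when all $w_k$ are equal.

If $P_{k+1}/P_k$ is constant, so is $\tau_k/P_k$. Hence $w_k=\beta\Delta_kT^*/\tau_k$ has a common value $w$. For $n\ge1$, we have $nw\in\mathcal E_0$ exactly when $n$ points lie in $[0,(n-1)w]$ and none in $((n-1)w,nw)$. This has probability $e^{-n\rho}((n-1)\rho)^n/n!$. Multiplying by $\pi$ gives $\Pr(D=n)$. The case $n=0$ is (8). ∎

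### B. Mixed Equilibria

The pattern of the second category of [4], two pure equilibria and one mixed, extends to large cells. No condition on the fixed points of $\Phi$ is needed here.

***Theorem 3:*** In the model of Section III with $L=1$, w.h.p. the game has exactly $K_N-1$ mixed equilibria. Each is linearly unstable for (1). In each, at most $m\ln N$ users randomize, and only between adjacent levels.

*Proof:* *1) Few users are indifferent.* W.h.p., $\eta\le Y_i\le C$ at all profiles, for a constant $C$. A user whose gain is outside $[\eta/\tau_{m-1},C/\tau_1]$ then has a strictly dominant level.

Consider any equilibrium, and call a user *indifferent* if it has several best responses. Randomizing users have bounded gains, so $\operatorname{Var}Y_i=O(1/N)$ under the mixed strategies. By Taylor's theorem, level $P_k$ earns an indifferent user $U_k(\bar Y_i/h_i)+O(1/N)$, where bars denote means.

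By Lemma 1(a) and compactness, the best responses of this user are $P_k,P_{k+1}$ for some $k=k_i$, and $\bar Y_i=\tau_kh_i+O(1/N)$. Since $\bar Y_i=\bar T+O(1/N)$, the indifferent users have gains in $m-1$ intervals of length $O(1/N)$.

The gain density is bounded. A binomial tail bound and a union bound show that w.h.p. no interval of this length in the relevant compact range holds more than $\ln N$ gains. So at most $m\ln N$ users are indifferent, in every equilibrium. For each of them, every realization of $Y_i$ is then $\tau_{k_i}h_i+O(\ln N/N)$.

*2) Derivatives.* Let $\xi_j$ be the probability that a randomizing user $j$ gives to its upper level. Let $F_i(h,\xi)$ be the expected advantage of the upper level for an indifferent user $i$. The number $d_i=(U_{k_i+1}-U_{k_i})'(\tau_{k_i})/h_i$ is positive and bounded away from zero. The function $F_i$ does not depend on $\xi_i$, and for $j\ne i$,
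$$\frac{\partial F_i}{\partial\xi_j}=d_i\frac{h_j\Delta_{k_j}}G\Big(1+O\Big(\frac{\ln N}N\Big)\Big),\qquad\frac{\partial F_i}{\partial h_i}=-d_i\tau_{k_i}(1+o(1)),\qquad\frac{\partial F_i}{\partial h_j}=O\Big(\frac1N\Big).$$

Suppose that $n$ users randomize and $n'>n$ are indifferent. The $n'$ equations $F_i=0$ have full rank, by diagonal dominance in the gains of those users. For each choice of supports and best-response pairs, their full-rank solutions $(h,\xi)$ form a $C^1$ manifold of dimension $N+n-n'<N$. Its projection onto $h$ has measure zero.

We may therefore assume that every unused level is strictly worse. The case $n=1$ also has probability zero, since it requires a tie against a pure profile.

*3) Indices.* The Jacobian of (1) at an equilibrium is block triangular. Unused levels contribute negative eigenvalues, so each pure equilibrium has index $+1$.

At a mixed equilibrium, the remaining block comes from $\dot\xi_i=\xi_i(1-\xi_i)F_i$. Up to positive diagonal factors on both sides, it is $\mathbf 1\mathbf 1^{\mathsf T}-I+E$. Here $E$ has zero diagonal and spectral norm $O(\ln^2N/N)$.

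The eigenvalues of $\mathbf 1\mathbf 1^{\mathsf T}-I$ are $n-1\ge1$ and $-1$, the latter with multiplicity $n-1$. So the block is nonsingular, its determinant has sign $(-1)^{n-1}$, and the index is $-1$. By F3, there are $K_N-1$ mixed equilibria. The block is also nonnegative and irreducible, so it has a positive eigenvalue. ∎

## VI. NUMERICAL RESULTS

Table I evaluates the limit formulas for one cell with levels equally spaced in decibels. The entries are not simulations.

**TABLE I. Limit values for a single cell**

| $\rho$ | $\Pr(K=1)$ | $\mathsf EK$ | $\mathsf ED$ |
|---|---|---|---|
| 0.25 | 0.963 | 1.04 | 0.11 |
| 0.50 | 0.824 | 1.21 | 1 |
| 0.75 | 0.529 | 1.89 | 9 |
| 0.90 | 0.246 | 4.07 | 81 |
| 0.95 | 0.129 | 7.73 | 361 |

Multiple equilibria become more likely than a unique one at $\rho\approx0.77$.

For six isolated cells with $\rho=0.5$, the probability of uniqueness is $0.314$. If the cells form a ring with $R_{\ell j}=0.125$ between neighbors, it falls to $0.207$.

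## VII. CONCLUSION

In a large network whose mean interference map has a single regular fixed point, the discrete power control game has a unique equilibrium with limiting probability $\det(I-R)e^{\operatorname{tr}R}$. The levels, the efficiency function, and the gain distribution affect this probability only through $R$. When uniqueness fails in this regime, the number of affected users stays bounded in probability.

We have not determined the full law of $K$ for several coupled cells, nor treated the critical case $r(R)=1$.

## APPENDIX
## PROOF OF PROPOSITION 1

The location of the equilibria depends on all the gains, including those that create the nearby gaps. We remove this dependence by rounding the gains and approaching the equilibria from below.

Put $\varepsilon=N^{-1/3}$ and $V=\{T:\|T-T^*\|\le\varepsilon\}$.

*Step 1: Uniform estimates.* By (4), w.h.p. $\Phi_N$ maps $V$ into the concentric box of radius $(1+\theta)\varepsilon/2$. It then has a least fixed point $Z$ in $V$.

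Within $O(\varepsilon)$ of $T^*_{c(\alpha)}$, the endpoints $s_{ik}$ of type $\alpha$ have mean density $N(\lambda_\alpha+O(\varepsilon))$. Each produces a jump $(w_\alpha+O(\varepsilon))/N$ in $\Phi_N$.

Apply Bernstein's inequality to the intervals in this range with ends in $\mathbb Z/N$, and take a union bound. W.h.p., every interval of length $y/N$ in the range holds
$$\lambda_\alpha y+O\big(\varepsilon y+\sqrt{y\ln N}+\ln N\big)\tag{12}$$
endpoints of type $\alpha$. For $T,T'\in V$ and $t=N(T'-T)$, it follows that
$$N[\Phi_N(T')-\Phi_N(T)]=Rt+O\big(\varepsilon\|t\|+\sqrt{\|t\|\ln N}+\ln N\big).$$
Since $\|Rt\|\le\theta\|t\|$, we conclude that for $T\in V$,
$$\|T-\Phi_N(T)\|=O(1/N)\quad\text{implies}\quad\|T-Z\|=O(\ln N/N).\tag{13}$$

*Step 2: Rounding.* Divide the gain axis into bins of width $N^{-3/4}$, with an independent uniform offset. Call a user of class $a$ *active of type* $(a,k)$ if its bin contains a gain $h$ for which $h(\tau_k+P_k/G)$ lies in the projection of $V$ on axis $c(a)$.

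The $\tau_k$ are distinct, so for large $N$ an active user has one type. We call the corresponding $s_{ik}$ its *active endpoint*. All other indicators in (3) are constant on $V$ and are determined by the bins. W.h.p. there are $O(N^{2/3})$ active users.

Let $\mathcal F_0$ record the offset, all classes and bins, and the exact gains of the inactive users. Define $\tilde\Phi_N$ by (3), with the factor $h_i$ of each active user replaced by the left end of its bin. The indicators are left unchanged. This map is nondecreasing, and w.h.p.
$$\sup_{T\in V}N\|\tilde\Phi_N(T)-\Phi_N(T)\|=O(N^{2/3}N^{-3/4})=o(1).\tag{14}$$

*Step 3: Exploration.* Fix $x$ with all coordinates equal to $1+\max_\alpha w_{\alpha,c(\alpha)}$. Set
$$T^0=T^*-\varepsilon v,\qquad T^{n+1}=\tilde\Phi_N(T^n)-x/N.$$
Abandon the iteration if it leaves $V$ or a coordinate decreases. By Step 1 and (14), w.h.p. this does not happen. Since $\tilde\Phi_N$ takes finitely many values, the iteration then stops at a point $S$, and
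$$x':=N(\Phi_N(S)-S)=x+o(1).$$

Given $\mathcal F_0$, each step asks only which active endpoints lie below the corresponding coordinate of $T^n$. Let $\mathcal F$ record $\mathcal F_0$ and these answers. Each possible sequence of answers restricts each user's gain separately. Given $\mathcal F$, the active users whose endpoints have not been passed are therefore independent. Each has density proportional to $g_a$ on the unpassed part of its bin.

Let $T\in V$ be any fixed point of $\Phi_N$. Then $T\ge T^0$. By monotonicity and (14), $T\ge T^n$ implies $T\ge T^{n+1}$. Hence $T\ge S$, and so $T\ge\Phi_N(S)=S+x'/N$.

A gap of type $\alpha$ that starts before $S$ has length at most $(w_{\alpha,c(\alpha)}+o(1))/N$. By the choice of $x$, it cannot cover $T$.

Put $\Lambda=\ln^2N$. By (13), w.h.p. all fixed points of $\Phi_N$ in $V$ lie in
$$W=S+N^{-1}[0,\Lambda]^L,$$
and $W\subset V$ by Step 1.

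*Step 4: Poisson approximation.* Fix a type $\alpha=(a,k)$. If $g_a$ vanishes near $h_\alpha$, there are no endpoints of this type to consider. Assume it does not.

The point $Z$ does not depend on the offset. So w.h.p. the gain $Z_{c(a)}/(\tau_k+P_k/G)$ is at least $2N^{-7/8}$ from every bin boundary. By (13), the bin containing $S_{c(a)}/(\tau_k+P_k/G)$ extends at least $N^{-7/8}$ beyond that gain.

The unpassed part of this bin corresponds to an interval of endpoints of length $y/N$, where $y\ge\tau_kN^{1/8}$. Let $n$ be the number of class-$a$ users in it. By (12), w.h.p.
$$|n/y-\lambda_\alpha|\le N^{-1/20}.$$
Both $n$ and $y$ are determined by $\mathcal F$. Given $\mathcal F$, the $n$ rescaled positions $N(s_{ik}-S_{c(a)})$ are independent. By regularity, their density on $[0,y]$ is $(1+O(N^{-3/4}))/y$.

By the bounds of Section II, the positions in $[0,\Lambda]$ are within total variation distance
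$$O(\Lambda^2/y+\Lambda N^{-1/20})=o(1)$$
of a Poisson process of rate $\lambda_\alpha$. Different types involve different users, so these processes are conditionally independent. We can therefore couple the network with the model of Section IV-A so that w.h.p. their points in $[0,\Lambda]$ coincide.

*Step 5: Comparison.* By Lemma 2 and Step 3, the equilibria in $V$ are the solutions of (7) whose vectors $t$ lie in $[0,\Lambda]^L$, after two changes. The vector $x$ is replaced by $x'=x+o(1)$. The jumps of the points in $[0,\Lambda]$ are replaced by their true rescaled values $w_e+O(\varepsilon)$.

By Lemma 3, w.h.p. these changes do not alter the solutions. Since $\Lambda\to\infty$, w.h.p. all solutions lie in the window. Distinct points belong to distinct users. The two counts in the proposition therefore equal $(K_x,D_x)$ w.h.p., and this pair has the law of $(K,D)$ by Lemma 4. ∎
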